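\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rad}{rad}

\title[Near-optimal multi-rate attitude estimation]{Globally Stable and Near-Optimal Multi-rate Attitude Estimation with Known Noise Bounds and Fixed Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The attitude of a rigid body is estimated from a rate gyro and from single directions measured at arbitrary times. The measurement errors obey known bounds in the Euclidean norm and are otherwise arbitrary. An explicit discrete-time estimator is obtained by combining the Lagrange-d'Alembert principle with a rule that selects one past direction to remember. Without noise, it is globally exponentially stable for all positive gains and step sizes once two non-parallel directions have been seen, a condition that is also necessary. With noise, its error is at most $20$ times the minimax error, after every step and for every measurement schedule. A second construction treats each data record individually. For $0<\eta\le1$, a memory of $O(\eta^{-10})$ real numbers maintains a set that contains every attitude consistent with the data, and only attitudes that are consistent once the bounds are multiplied by $1+\eta$. This gives an estimator with the same stability whose error is at most $1+\eta$ times the best guarantee possible on that record under the enlarged bounds. With more memory, the set estimate extends to a bounded constant gyro bias, provided the gyro error bound stays away from zero. No linearization or small-noise assumption is used.
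\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A vehicle usually learns its orientation from a fast rate gyro and from slower sensors that observe known inertial directions. These sensors have different accuracies, are rarely synchronized, and may be unavailable for long periods. An estimator must decide, with limited memory, which of their past readings are still useful. We study how closely such an estimator can approach one that keeps all the data.

The TRIAD algorithm \cite{black} and Wahba's problem \cite{wahba} determine attitude from simultaneous directions. Complementary filters \cite{mahony} and the variational estimator of \cite{izadi} also use the gyro, and converge almost globally. Multi-rate and intermittent directions were treated in \cite{khosravian,berkane}. Bhatt, Sanyal and Sukumar \cite{bhatt} derived a multi-rate estimator from the discrete Lagrange-d'Alembert principle. Their Theorem 5.1 states that, without noise, the zero error state is asymptotically stable with a dense open domain of attraction. It needs at least two directions at each direction sampling instant, and its proof replaces a matrix exponential by its first-order expansion. Error bounds under noise and the treatment of gyro bias are left there as future work.

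Stronger stability results have appeared since. Wang and Tayebi \cite{wang} gave a globally asymptotically stable hybrid observer for constant inertial directions that are sampled asynchronously with bounded gaps. Yi, Wang and Manchester \cite{yi} showed that two non-parallel directions, seen at any two instants, are necessary and sufficient for distinguishability. Their observers converge almost globally, and they discuss bounded-input bounded-output robustness. Scalar measurements are treated in \cite{melis1,melis2}. These stability results do not compare the error under noise with the least error attainable.

For bounded noise, the least error is determined by the set of states consistent with the data \cite{schweppe,bertsekas,milanese}. An exact description of this set can grow with the record, even for linear systems; see \cite{hill} for exact recursions. Attitude estimators therefore enclose it in ellipsoids \cite{sanyal08,lee,sanyal12} or polytopes \cite{bras}. Recent enclosure methods include \cite{zhu,rohou}. Optimizing an enclosure at each step does not by itself control the loss accumulated over many steps. We know of no earlier fixed-memory attitude estimator that has been proved to stay within a schedule-independent factor of the optimum.

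In this work the estimator of \cite{bhatt} is redesigned, and its stability theorem is strengthened as follows. Sampling times and inertial directions are arbitrary, and the noise has known Euclidean norm bounds.
\begin{enumerate}
\item Without noise, convergence is global and exponential for all positive gains and step sizes, under the necessary condition of \cite{yi}. With noise, the same estimator is within a factor $20$ of the minimax error after every step. It stores only one past direction (Theorem \ref{thm:main}).
\item The set of consistent attitudes can be followed for all time with $O(\eta^{-10})$ real numbers, up to a factor $1+\eta$ in the noise bounds (Theorem \ref{thm:set}). This gives a globally stable estimator that is nearly optimal on every record, relative to the enlarged bounds (Theorem \ref{thm:point}).
\item The set estimate extends to a bounded constant gyro bias when the gyro error bound has a positive lower bound (Corollary \ref{cor:bias}).
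\end{enumerate}
Noise-free convergence alone is easy to obtain, since two propagated directions determine the attitude. The contribution is to combine it with these optimality guarantees. Unlike the estimates in \cite{wang}, ours may jump when an accurate measurement arrives.

Section \ref{sec:2} formulates the problem. Section \ref{sec:3} removes the measured rotation from the kinematics and divides the samples into stages. The estimator is derived in Section \ref{sec:4} and analyzed in Section \ref{sec:5}. Section \ref{sec:6} treats individual records, and Section \ref{sec:7} concludes.

\section{Problem formulation and Notation}\label{sec:2}

\subsection{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $v^\times$ for the cross-product matrix, and $x_+=\max\{x,0\}$. The distance $d(R,R')\in[0,\pi]$ on $\SO$ is the principal angle of $R'R\T$, so that
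\[
\|R-R'\|=2\sin\big(d(R,R')/2\big)\le d(R,R').
\]
A path has \emph{speed at most} $\lambda$ if it is $\lambda$-Lipschitz. On $\SO$ and on spheres this refers to the geodesic distance.

A unit quaternion $q=(q_0,p)\in\bS^3$ defines the rotation $\cR(q)y=qy\bar q$. For unit vectors $e,y\in\bR^3$,
\begin{equation}\label{eq:quat}
\|\cR(q)-I\|=2|p|,\quad |\cR(q)e-e|=2|p\times e|,\quad |\cR(q)y-e|=|qy-eq|.
\end{equation}
A path in $\SO$ has speed at most $\lambda$ exactly when its continuous lifts to $\bS^3$ have speed at most $\lambda/2$. For unit vectors $e,f$ we have $|e\times f|=\|ee\T-ff\T\|$. The triangle inequality and homogeneity therefore give
\begin{equation}\label{eq:sine}
|p|\,|e\times f|\le|p\times e|+|p\times f|\qquad(p\in\bR^3).
\end{equation}

\subsection{Measurement model and optimal error}

The attitude obeys $\dot R=R\Omega^\times$. The gyro returns $\Omega^m_i$ at $t_i=ih$. From its samples we form a signal $\bar\Omega(t)$ that is constant on each $[t_i,t_{i+1})$, for example equal to $\frac12(\Omega^m_i+\Omega^m_{i+1})$.

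Direction samples arrive at times $0\le T_1\le T_2\le\cdots$, finitely many in each bounded interval. Sample $k$ consists of a known inertial unit vector $e_k$ and a measured body-frame unit vector $u^m_k$. We are given error bounds $\eps_k\ge0$ and $\gamma(t)\ge0$, with $\gamma$ constant on each $[t_i,t_{i+1})$. The bound $\gamma$ covers both gyro noise and interpolation error. The function $\gamma$ and the triples $(T_k,e_k,\eps_k)$ form the \emph{schedule}. Our estimators do not know it in advance. They receive the values of $\bar\Omega$ and $\gamma$ on each interval, followed by the direction samples of that interval, one at a time.

A motion is \emph{$\lambda$-admissible} up to time $t$ if
\begin{equation}\label{eq:model}
|\Omega-\bar\Omega|\le\lambda\gamma\ \text{ a.e. on }[0,t],\qquad
|u^m_k-R(T_k)\T e_k|\le\lambda\eps_k\ \text{ whenever }T_k\le t.
\end{equation}
It is \emph{admissible} if this holds with $\lambda=1$, and \emph{noise-free} if it holds with $\lambda=0$. With the above choice of $\bar\Omega$, a noise-free motion satisfies the discrete kinematics of \cite{bhatt}.

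Let $F_\lambda(t)$ be the set of values $R(t)$ of all $\lambda$-admissible motions for the given data. Put
\begin{equation}\label{eq:rho}
\rad F=\min_{C\in\SO}\ \sup_{R\in F}\|R-C\|,\qquad
\rho(t)=\sup_{(u^m_k)}\rad F_1(t),
\end{equation}
with $\rad\emptyset=0$. Thus $\rad F_1(t)$ is the least error that can be guaranteed on a given record. The number $\rho(t)$ is the minimax error for the schedule, over all estimators with unlimited memory. All optimality statements below refer to the error class \eqref{eq:model}.

\subsection{Attitude determination from two directions}

Let $e,e',y,y'$ be unit vectors with $e\times e'\ne0$. The TRIAD solution \cite{black} is a rotation $C$ that minimizes $|Cy'-e'|$ subject to $Cy=e$. It maps the direction of $y\times y'$ to that of $e\times e'$. If $y\times y'=0$, any $C$ with $Cy=e$ will do.

\begin{lemma}\label{lem:triad}
If $X\in\SO$ satisfies $|Xy-e|\le\eps$ and $|Xy'-e'|\le\eps'$, then
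\[
\|X-C\|\le\frac{2(\eps+\eps')}{|e\times e'|}.
\]
\end{lemma}

\begin{proof}
A smallest rotation $P$ taking $Xy$ to $e$ has $\|P-I\|\le\eps$. Comparing $C$ with $PX$ gives $|Cy'-e'|\le\eps+\eps'$. Hence $Y=XC\T$ satisfies $|Ye-e|\le\eps$ and $|Ye'-e'|=|C\T e'-X\T e'|\le\eps+2\eps'$. Add these inequalities and apply \eqref{eq:quat} and \eqref{eq:sine}.
\end{proof}

\section{Reduction and Discretization of Attitude Kinematics}\label{sec:3}

\subsection{Removal of the measured rotation}

As in \cite{khosravian,yi}, let $\dot\Phi=\Phi\bar\Omega^\times$ with $\Phi(0)=I$. This is integrated exactly by matrix exponentials. Define
\[
s(t)=\int_0^t\gamma,\qquad s_k=s(T_k),\qquad y_k=\Phi(T_k)u^m_k.
\]
We use the accumulated gyro uncertainty $s$ as a clock. When $t$ is fixed, we write $S=s(t)$ and consider only samples with $T_k\le t$.

We have $\frac{d}{dt}(R\Phi\T)=R(\Omega-\bar\Omega)^\times\Phi\T$. Hence a motion is $\lambda$-admissible up to $t$ exactly when $R=(X\circ s)\Phi$ for a path $X:(-\infty,S]\to\SO$ such that
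\begin{equation}\label{eq:path}
X\text{ has speed at most }\lambda,\qquad |X(s_k)y_k-e_k|\le\lambda\eps_k\ \text{ for all }k.
\end{equation}
Negative arguments impose no restriction, because $X$ can be extended by a constant. We call such paths $\lambda$-admissible as well.

For a noise-free motion $X$ is constant, and a right translation reduces the data to $y_k=e_k$. Let $\mu_\lambda(t)$ be the supremum of $\|X(S)-I\|$ over the $\lambda$-admissible paths for these data. The next lemma adapts to $\SO$ the symmetry argument of optimal estimation theory \cite{milanese}.

\begin{lemma}\label{lem:mu}
Let $\lambda\ge1$.
\begin{enumerate}
\item[(a)] $\mu_\lambda(t)\le\lambda\mu_1(t)$.
\item[(b)] For noise-free data, $\rad F_1(t)=\mu_1(t)$. In particular $\mu_1(t)\le\rho(t)$.
\item[(c)] For all data, $\rad F_\lambda(t)\le2\lambda\mu_1(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|\kappa|\le1$ define $\Psi_\kappa:\bS^3\to\bS^3$ by
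\[
\Psi_\kappa(q_0,p)=\Big(\sqrt{1-\kappa^2+\kappa^2q_0^2},\ \kappa p\Big).
\]
This map is $|\kappa|$-Lipschitz. By \eqref{eq:quat}, for the data $y_k=e_k$ it takes lifts of $\lambda$-admissible paths to lifts of $|\kappa|\lambda$-admissible paths, and multiplies $\|X(S)-I\|$ by $|\kappa|$. Taking $\kappa=1/\lambda$ proves (a).

For (b), the center $I$ gives $\rad F_1\le\mu_1$. Conversely, take an admissible path with $\|X(S)-I\|=2\sin\phi_0$, where $0\le\phi_0\le\pi/2$. The endpoints of its images under the maps $\Psi_\kappa$ fill an arc $\{(\cos\phi,n\sin\phi):|\phi|\le\phi_0\}$ with $|n|=1$. For $c,q\in\bS^3$,
\[
\|\cR(c)-\cR(q)\|=2\sqrt{1-(c\cdot q)^2}.
\]
If $c\cdot q$ vanishes somewhere on the arc, this distance reaches $2$. Otherwise the values of $c\cdot q$ at the two ends have the same sign and sum to $2c_0\cos\phi_0$. One of them then has modulus at most $\cos\phi_0$, and the distance there is at least $2\sin\phi_0$. This proves (b).

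If $X$ and $X'$ are $\lambda$-admissible for the same data, then $X'X\T$ is $2\lambda$-admissible for the data $y_k=e_k$. So $F_\lambda$ has diameter at most $\mu_{2\lambda}$, and (c) follows from (a).
\end{proof}

\subsection{Division of the samples into stages}

Fix $\delta\in(0,1]$. We divide the samples into consecutive \emph{stages} by a version of the familiar doubling rule. The first sample $a$ of a stage is its \emph{anchor}, and the \emph{date} of the stage is
\[
\tau=s_a-\delta\eps_a.
\]
Sample $1$ opens the first stage. A later sample $k$ joins the current stage if $s_k-\tau\le2\delta\eps_k$, and opens a new stage otherwise. For $\delta=1$, the number $s_k-\tau$ is the error bound of the anchor after propagation by the gyro. The anchor is then replaced only by a sample that is more than twice as accurate.

Let $a_\nu$ and $\tau_\nu$ be the anchor and date of stage $\nu$, and put $\Delta_\nu=\tau_\nu-\tau_{\nu-1}$.

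\begin{lemma}\label{lem:stage}
Every sample $k$ of stage $\nu$ satisfies
\begin{equation}\label{eq:within}
\delta\eps_{a_\nu}\le s_k-\tau_\nu\le2\delta\eps_k.
\end{equation}
For $\nu\ge2$,
\begin{equation}\label{eq:between}
\delta\eps_{a_\nu}<\Delta_\nu,\qquad
\delta\eps_{a_{\nu-1}}\le s_{a_\nu}-\tau_{\nu-1}<2\Delta_\nu.
\end{equation}
\end{lemma}

\begin{proof}
The sequence $s_k$ is nondecreasing. With the stage rule, this gives \eqref{eq:within} and the non-strict inequality in \eqref{eq:between}. Since $a_\nu$ opened a stage,
\[
\Delta_\nu+\delta\eps_{a_\nu}=s_{a_\nu}-\tau_{\nu-1}>2\delta\eps_{a_\nu},
\]
which gives the two strict inequalities.
\end{proof}

\section{Discrete-time attitude estimator based on the Lagrange-d'Alembert principle}\label{sec:4}

In this section and the next, $\delta=1$.

\subsection{Reference attitude and its error bound}

For $j<k$ put
\begin{equation}\label{eq:pair}
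\beta_{jk}=\frac{2(\eps_j+\eps_k+s_k-s_j)}{|e_j\times e_k|},
\end{equation}
with $\beta_{jk}=\infty$ if $e_j\times e_k=0$. The estimator stores the current anchor, a \emph{reference} $C\in\SO$ and a radius $r\in[0,\infty]$. Initially $C$ is an arbitrary estimate $\hat R_0$, and $r=\infty$. Between samples, $C$ is constant and $r$ grows by the increment of $s$. Sample $1$ becomes the first anchor. A sample $k\ge2$ is processed in two steps.
\begin{enumerate}
\item Let $a$ be the stored anchor. If $\beta_{ak}$ is finite and at most $r$, replace $C$ by the TRIAD solution for $(e,e',y,y')=(e_a,e_k,y_a,y_k)$, and replace $r$ by $\beta_{ak}$.
\item Apply the stage rule, which may make $k$ the new anchor.
\end{enumerate}
Put $C_0=\hat R_0$. For $i\ge1$, let $C_i$ and $r_i$ be the values at time $t_i$, after all samples with $T_k\le t_i$ have been processed.

\subsection{Filter equations}

We seek the estimates in the form
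\begin{equation}\label{eq:est}
\hat R_i=C_i\exp(\xi_i^\times)\Phi(t_i),\qquad
\hat\Omega_i=\Omega^m_i-\omega_i,\qquad \omega_i=\Phi(t_i)\T w_i,
\end{equation}
with $\xi_0=0$ and $w_0\in\bR^3$ arbitrary. Following \cite{izadi,bhatt}, we treat the correction as a damped mechanical system. Its position is $\xi$ and its momentum is $-mw$. For gains $m,l,k_p>0$, take the discrete Lagrangian and forces
\[
\mathscr L(\xi,\xi')=\frac m{2h}|\xi'-\xi|^2-\frac{k_ph}8|\xi+\xi'|^2,\qquad
f^\pm=-\frac lh(\xi'-\xi).
\]

\begin{proposition}\label{prop:lda}
Let $\bar l=l+k_ph^2/4$. The discrete Lagrange-d'Alembert principle gives the linear map $M:(\xi,w)\mapsto(\xi',w')$ defined by
\begin{equation}\label{eq:M}
w'=\frac{(m-\bar l)w+k_ph\xi}{m+\bar l},\qquad \xi'=\xi-\frac h2(w+w').
\end{equation}
The energy $V(\xi,w)=\frac{k_p}2|\xi|^2+\frac m2|w|^2$ satisfies
\begin{equation}\label{eq:energy}
V(\xi',w')-V(\xi,w)=-\frac l2|w+w'|^2.
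\end{equation}
\end{proposition}

\begin{proof}
In position-momentum form \cite{marsden}, the principle reads $-mw=-D_1\mathscr L-f^-$ and $-mw'=D_2\mathscr L+f^+$. The sum of these equations is the second equation in \eqref{eq:M}. Their difference is
\begin{equation}\label{eq:mom}
m(w'-w)=\frac{k_ph}2(\xi+\xi')-l(w+w').
\end{equation}
Eliminating $\xi'$ gives the first equation in \eqref{eq:M}. The inner product of \eqref{eq:mom} with $(w+w')/2=(\xi-\xi')/h$ gives \eqref{eq:energy}.
\end{proof}

One step of the estimator is
\begin{equation}\label{eq:filter}
\begin{cases}
(\xi',w_{i+1})=M(\xi_i,w_i),\\
C_{i+1}\exp\big((\xi'')^\times\big)=C_i\exp\big((\xi')^\times\big),\\
\xi_{i+1}=\text{the point nearest to $\xi''$ in }\{\xi:|\xi|\le r_{i+1}/9\}.
\end{cases}
\end{equation}
In the second line we take $\xi''=\xi'$ if $C_{i+1}=C_i$, and a shortest solution otherwise. That line expresses the same estimate relative to the new reference. The third line moves the estimate only if it is too far from the reference. The memory and the work per sample are bounded by absolute constants.

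\begin{remark}
The theorem of \cite{bhatt} does need a restriction on $h$, as its authors caution. For a body at rest with weight matrix $K$, the linearization of their scheme splits along the eigenvectors of $\operatorname{tr}(K)I-K$. The block for an eigenvalue $\kappa$ is \eqref{eq:M} with $l$ in place of $\bar l$ and $k_p\kappa$ in place of $k_p$. Its determinant is $(m-l+k_p\kappa h^2/2)/(m+l)$, so the zero error state is unstable when $k_p\kappa h^2>4l$. The identity \eqref{eq:energy} holds for every $h$.
\end{remark}

\section{Stability and minimax optimality of the filter}\label{sec:5}

Let $Q_i=R(t_i)\hat R_i\T$ be the attitude estimation error, and define
\[
\beta(t)=\min\Big\{2,\ \min_{j<k,\ T_k\le t}\big(\beta_{jk}+s(t)-s_k\big)\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $h,m,l,k_p>0$, and let the schedule, the gyro signal and the initial estimates be arbitrary. The estimator \eqref{eq:est}, \eqref{eq:filter} has the following properties.
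\begin{enumerate}
\item[(a)] Suppose that the motion is noise-free. Let $i_*\ge1$ be the first index such that two non-parallel directions have been sampled by time $t_{i_*}$. Then, for all $i\ge0$,
\begin{equation}\label{eq:ges}
d(Q_i,I)+|\omega_i|\le A\,\alpha^{(i-i_*)_+}\big(d(Q_0,I)+|\omega_0|\big),
\end{equation}
where $A\ge1$ and $\alpha\in(0,1)$ depend only on $h,m,l,k_p$. Thus the domain of attraction of $(I,0)$ is all of $\SO\times\bR^3$. If no such index exists, no estimator converges for every initial attitude.
\item[(b)] If the motion is $\lambda$-admissible for some $\lambda\ge0$, then for $i\ge1$,
\[
\|Q_i-I\|\le\big(\lambda+\tfrac19\big)r_i,\qquad
|\omega_{i+1}|\le\frac{|m-\bar l|\,|\omega_i|+k_phr_i/9}{m+\bar l}.
\]
\item[(c)] For $i\ge1$,
\begin{equation}\label{eq:chain}
\rho(t_i)\le\beta(t_i)\le\min\{2,r_i\}\le18\rho(t_i).
\end{equation}
In particular, $\|R(t_i)-\hat R_i\|\le20\rho(t_i)$ for every admissible motion.
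\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} The path $X$ is constant, and every TRIAD solution equals $X$. Hence $C_i=C_0$ and $r_i=\infty$ for $i<i_*$. The first sample not parallel to $e_1$ is compared with an anchor parallel to $e_1$, so it causes an update. Therefore $C_i=X$ for $i\ge i_*$.

Before $i_*$, the energy is nonincreasing by \eqref{eq:energy}, and $d(Q_i,I)\le d(Q_0,I)+|\xi_i|$. At the step to $i_*$ we have $|\xi''|\le|\xi'|+d(Q_0,I)$. So $V(\xi_i,w_i)^{1/2}$ is at most a constant times $d(Q_0,I)+|\omega_0|$ for all $i\le i_*$.

From $i_*$ on, $d(Q_i,I)\le|\xi_i|$. Each step is $M$ followed by a map $N_\kappa(\xi,w)=(\kappa\xi,w)$ with $\kappa\in[0,1]$, and neither map increases $V$. We claim that
\begin{equation}\label{eq:two}
\max\{V(MN_\kappa Mz):V(z)=1,\ 0\le\kappa\le1\}<1.
\end{equation}
The maximum is attained. If it equals $1$ at $z=(\xi,w)$, then none of the three maps lowers the energy. By \eqref{eq:M} and \eqref{eq:energy}, $Mz=(\xi,-w)$. The map $N_\kappa$ fixes this point, and $M(\xi,-w)=(\xi,w)$. Equation \eqref{eq:mom} for these two steps gives $-2mw=k_ph\xi=2mw$. Then $z=0$, a contradiction. Thus $V$ contracts by a fixed factor every two steps, and \eqref{eq:ges} follows.

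If all $e_k$ are parallel, multiplying the motion on the left by a rotation about their common axis leaves the data unchanged. This is the necessity observed in \cite{yi}.

\emph{Part (b).} For $j<k$, \eqref{eq:path} gives $|X(s_k)y_j-e_j|\le\lambda(\eps_j+s_k-s_j)$. Suppose that $\beta_{jk}$ is finite, and let $C$ be the TRIAD solution for samples $j$ and $k$. Lemma \ref{lem:triad} and the speed bound give
\begin{equation}\label{eq:pairerror}
\|X(s(t))-C\|\le\lambda\big(\beta_{jk}+s(t)-s_k\big)\qquad(t\ge T_k).
\end{equation}
So $\|X(s(t_i))-C_i\|\le\lambda r_i$ whenever $r_i$ is finite. Both assertions now follow from $|\xi_i|\le r_i/9$ and \eqref{eq:M}.

\emph{Part (c).} The first inequality in \eqref{eq:chain} follows from \eqref{eq:pairerror}. The second holds because $r_i$ is the minimum of $\beta_{ak}+s(t_i)-s_k$ over the pairs $(a,k)$ that the estimator has examined.

For the third, put $S=s(t_i)$ and $\bar r=\min\{2,r_i\}$. By Lemma \ref{lem:mu}(b), it suffices to find an admissible path for the data $y_k=e_k$ with $\|X(S)-I\|=\bar r/18$. We may assume that a sample has arrived, since otherwise $\rho(t_i)=2$. Define
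\[
\varphi(\sigma)=(\bar r-S+\sigma)_+\qquad(\sigma\le S).
\]
This function is nondecreasing and $1$-Lipschitz, and $\varphi(s_k)\le\beta_{ak}$ for every examined pair. If $\tau$ is the date belonging to the anchor $a$, then
\[
\varphi(s_k)\,|e_a\times e_k|\le2(s_k-\tau+\eps_k).
\]
Choose $f_\nu=\pm e_{a_\nu}$ so that $f_{\nu-1}\cdot f_\nu\ge0$. By Lemma \ref{lem:stage},
\begin{align}
\varphi(s_{a_\nu})\,|f_{\nu-1}\times f_\nu|&\le6\Delta_\nu &&(\nu\ge2),\label{eq:link}\\
\varphi(s_k)\,|f_\nu\times e_k|&\le6\eps_k &&(k\text{ in stage }\nu).\label{eq:member}
\end{align}
Let $v(\sigma)$ interpolate linearly between the values $v(\tau_\nu)=f_\nu$, and be constant before the first date and after the last. Then $|v|\le1$ and $|v(S)|=1$.

On $[\tau_{\nu-1},\tau_\nu]$ we have $\varphi\le\varphi(s_{a_\nu})$. The choice of signs gives $|f_\nu-f_{\nu-1}|\le\sqrt2\,|f_{\nu-1}\times f_\nu|$. By \eqref{eq:link}, the path $\varphi v$ therefore has speed at most $1+6\sqrt2<10$.

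Let $k$ belong to stage $\nu$. Every later anchor $a$ has $\varphi(s_a)\ge\varphi(s_k)$. Summing \eqref{eq:link} and \eqref{eq:member} by means of \eqref{eq:sine}, we obtain
\[
\varphi(s_k)\,|f_j\times e_k|\le6(\tau_j-\tau_\nu)+6\eps_k\qquad(j\ge\nu).
\]
The function $v\mapsto|v\times e_k|$ is convex, and $s_k\ge\tau_\nu$. Hence, by \eqref{eq:within},
\[
\varphi(s_k)\,|v(s_k)\times e_k|\le6(s_k-\tau_\nu)+6\eps_k\le18\eps_k.
\]
Set $p=\varphi v/36$ and $q=(\sqrt{1-|p|^2},p)$. Since $|p|\le1/18$, we have $|\dot q|\le|\dot p|/\sqrt{1-|p|^2}<1/2$ almost everywhere. Also $2|p(s_k)\times e_k|\le\eps_k$ for all $k$. By \eqref{eq:quat}, the path $X=\cR(q)$ is admissible and $\|X(S)-I\|=\bar r/18$. This proves \eqref{eq:chain}.

Finally, (b) bounds the error for an admissible motion by $\min\{2,\frac{10}9r_i\}\le\frac{10}9\bar r\le20\rho(t_i)$.
\end{proof}

\begin{remark}
By \eqref{eq:chain}, two well-chosen samples are as good as the whole record in the worst case, up to a factor $18$. This resembles the finiteness principle for Lipschitz selections \cite{fefferman}. For an example, let $\gamma$ and $\eps_k=\eps$ be constant. Suppose that a single inertial direction turns along a great circle at rate $\varpi$ and is sampled in every interval of length $1/\varpi$. For $t_i\ge3/\varpi$, the formula for $\beta$ shows that $\rho(t_i)$ equals $\min\{1,\eps+\gamma/\varpi\}$ up to absolute constants.
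\end{remark}

\section{Near-optimal estimation on every record}\label{sec:6}

A particular record may determine the attitude much better than the worst record does. We now approximate the set $F_1(t)$ itself. Memory is counted in real numbers. Work is counted in exact arithmetic operations, comparisons and evaluations of elementary functions.

\begin{theorem}\label{thm:set}
For every $\eta\in(0,1]$ there is a recursive filter that stores $O(\eta^{-10})$ real numbers, performs a number of operations per sample that is polynomial in $1/\eta$, and represents a compact set $\tilde F(t)$ with
\begin{equation}\label{eq:sandwich}
F_1(t)\subseteq\tilde F(t)\subseteq F_{1+\eta}(t)
\end{equation}
for every schedule, every record and every $t\ge0$. The implied constants are absolute.
\end{theorem}

The filter covers the set by geodesic arcs placed over a grid, in the manner of the grid constructions for approximating convex hulls \cite{agarwal}. To keep the number of arcs bounded, it must fill small gaps between them. The difficulty is that the constraints are not convex on $\SO$. Two nearby attitudes may come from motions that were far apart earlier, and these motions cannot be averaged over their whole past. The next lemma confines the averaging to a short final interval.

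\subsection{Interpolation between two paths}

\begin{lemma}\label{lem:blend}
Let $x_1,x_2:[0,T]\to\bR^4$ have speed at most $L$, and let $\kappa>0$ satisfy $|x_1(0)-x_2(0)|<2\kappa T$. From any point of the segment $[x_1(0),x_2(0)]$ there starts a path $x$ of speed at most $L+\kappa$ such that
\[
x(\sigma)\in[x_1(\sigma),x_2(\sigma)]\ \text{ for all }\sigma,\qquad x(T)\in\{x_1(T),x_2(T)\}.
\]
\end{lemma}

\begin{proof}
We may assume that the starting point $x_0$ is not an end of the segment. As long as $D=|x_2-x_1|$ is positive, put
\[
n=\frac{x_2-x_1}D,\qquad g=-\frac{n\cdot(\dot x_1+\dot x_2)}D,\qquad H=I-2nn\T.
\]
The function $g$ is locally bounded there. Solve the linear equations
\[
\dot z_1=gz_1-\kappa,\qquad \dot z_2=-gz_2-\kappa,\qquad z_j(0)=|x_0-x_j(0)|.
\]
Both $\chi_1=x_1+z_1n$ and $\chi_2=x_2-z_2n$ start at $x_0$. Since $\dot n=(I-nn\T)(\dot x_2-\dot x_1)/D$, almost everywhere
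\begin{align*}
\dot\chi_1&=\Big(1-\frac{z_1}D\Big)\dot x_1+\frac{z_1}DH\dot x_2-\kappa n,\\
\dot\chi_2&=\Big(1-\frac{z_2}D\Big)\dot x_2+\frac{z_2}DH\dot x_1+\kappa n.
\end{align*}
Let $\sigma_*$ be the supremum of the $\sigma\le T$ such that $0<z_1<D$ and $0<z_2<D$ on $[0,\sigma]$. Before $\sigma_*$ both paths lie in the segment. They have speed at most $L+\kappa$, because $H$ is orthogonal. Moreover,
\[
\frac d{d\sigma}\sqrt{z_1z_2}=-\kappa\,\frac{z_1+z_2}{2\sqrt{z_1z_2}}\le-\kappa,\qquad
\sqrt{z_1(0)z_2(0)}\le\frac{D(0)}2<\kappa T.
\]
Hence $\sigma_*<T$. At $\sigma_*$, either $D=0$, or some $z_j$ equals $0$ or $D$. In each case one of the paths $\chi_j$ reaches $x_1$ or $x_2$. Let $x$ follow this $\chi_j$ until $\sigma_*$, and afterwards follow the path it has reached.
\end{proof}

\subsection{Construction of the set estimate}

Put $\delta=\eta/10$ and $L=1+3\delta$. For this construction and the proof of Theorem \ref{thm:set}, we halve $s$ and all $\eps_k$ without changing their names. This does not affect the stage rule. We work on $\bS^3$ with its geodesic distance $d_{\bS}$.

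The map $q\mapsto-e_kqy_k$ is an orthogonal involution of $\bR^4$. Hence $P_kq=\frac12(q+e_kqy_k)$ is an orthogonal projection, and $|\cR(q)y_k-e_k|=2|P_kq|$ by \eqref{eq:quat}. In the new units, \eqref{eq:path} says that a lift $q$ satisfies
\begin{equation}\label{eq:lift}
q\text{ has speed at most }\lambda,\qquad |P_kq(s_k)|\le\lambda\eps_k\ \text{ for all }k.
\end{equation}

Consider a stage with anchor $a$. Choose $O(\delta^{-4})$ points $z\in\bS^2$ such that every point of the cap $\{z'\in\bS^2:|z'-e_a|\le4\eps_a\}$ is within angle $\delta^2\eps_a$ of one of them. The image of a square grid under the exponential map at $e_a$ will do. If $\eps_a=0$, the point $e_a$ suffices. The sets $\{q:\cR(q)y_a=z\}$ are great circles, which we call the \emph{circles of the stage}. Every $q$ with $|P_aq|\le2\eps_a$ lies within distance $\delta^2\eps_a$ of one of them.

The filter stores a date $\theta$ and a list of \emph{groups}. Each group has at most one closed arc, possibly a point, on each circle of the current stage. There are three operations.

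\emph{Regrouping with a compact set $Z$.} Discard the old groups, and set $\theta$ to the date of the current stage. Cut each circle into $O(\delta^{-2})$ closed pieces of length at most $\delta^2$. For each piece that meets $Z$, create a group with a single arc, called its \emph{seed}. The seed is the smallest subarc of the piece that contains its intersection with $Z$.

\emph{Opening stage $\nu$.} If $\nu=1$, regroup with $Z=\bS^3$. Otherwise, for each group $G$, let $Z_G$ be the closed $L\Delta_\nu$-neighborhood of the union of its arcs. If $\tau_\nu-\theta>\delta$, regroup with $\bigcup_GZ_G$, using the new circles. If $\tau_\nu-\theta\le\delta$, keep the groups and replace their arcs: on each new circle $\Gamma$ that meets $Z_G$, give $G$ the shortest arc containing $Z_G\cap\Gamma$.

\emph{Processing sample $k$.} If $k$ is an anchor, first open its stage. Then, in every case, replace each arc by the smallest subarc containing all its points with $|P_kq|\le L\eps_k$. Delete the arc if it has no such point.

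These operations are well defined. Indeed, let $c$ be a point of the seed of $G$. By induction, as long as $G$ is kept, its arcs and the sets $Z_G$ used to update it lie in the geodesically convex ball about $c$ of radius
\begin{equation}\label{eq:ball}
\delta^2+L(\tau_\nu-\theta)\le2\delta.
\end{equation}

Before the first sample, put $\tilde F(t)=\SO$. Afterwards, if $\nu$ is the current stage, put
\[
\tilde F(t)=\big\{\cR(q)\Phi(t):q\text{ is within }L(s(t)-\tau_\nu)\text{ of a stored arc}\big\}.
\]

\begin{proof}[Proof of Theorem \ref{thm:set}]
There are $O(\delta^{-6})$ groups with $O(\delta^{-4})$ arcs each. The neighborhood of an arc and the set $\{|P_kq|\le L\eps_k\}$ are described by a bounded number of linear and homogeneous quadratic inequalities. Their intersections with a great circle are thus found in a bounded number of operations. This gives the bounds on memory and work. The inclusions are trivial before the first sample.

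\emph{Step 1: no admissible attitude is lost.} Let $q$ satisfy \eqref{eq:lift} with $\lambda=1$. Then $|P_{a_\nu}q(\tau_\nu)|\le(1+\delta)\eps_{a_\nu}$. So some point $\tilde q_\nu$ on a circle of stage $\nu$ is within $\delta^2\eps_{a_\nu}$ of $q(\tau_\nu)$. By \eqref{eq:between},
\[
d_{\bS}(\tilde q_{\nu-1},\tilde q_\nu)\le\Delta_\nu+\delta^2\eps_{a_{\nu-1}}+\delta^2\eps_{a_\nu}\le L\Delta_\nu.
\]
For $s_{a_\nu}\le\sigma\le S$ we have $\delta\eps_{a_\nu}\le\sigma-\tau_\nu$, and hence
\begin{equation}\label{eq:near}
d_{\bS}(\tilde q_\nu,q(\sigma))\le(1+\delta)(\sigma-\tau_\nu).
\end{equation}
With \eqref{eq:within}, this gives $|P_k\tilde q_\nu|\le\eps_k+2\delta(1+\delta)\eps_k\le L\eps_k$ for all $k$ in stage $\nu$. By induction, $\tilde q_\nu$ lies on a stored arc throughout stage $\nu$. Taking $\sigma=S$ in \eqref{eq:near} proves $F_1(t)\subseteq\tilde F(t)$.

For the other inclusion, say that a path has \emph{constant} $\lambda$ for a collection of samples if its speed is at most $\lambda$ and $|P_kq(\tau_\nu)|\le\lambda\eps_k$ for each sample $k$ in the collection, where $\nu$ is the stage of $k$. Put
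\[
L_1=\frac L{1-4\delta^2},\qquad L_2=\frac{L_1+\delta}{\sqrt{1-4\delta^2}}.
\]

\emph{Step 2: paths within a group.} Let $G$ be created at date $\theta$ and be present in stage $\nu$. We claim that each point on an arc of $G$ is the end of a path $[\theta,\tau_\nu]\to\bS^3$ that starts in the seed of $G$ and has constant $L_1$ for the samples processed since $G$ was created.

Let $c$ be as in \eqref{eq:ball}, and let $\Pi(q)=q/(c\cdot q)$ be the central projection onto the hyperplane $E=\{x:c\cdot x=1\}$. On the ball of radius $2\delta$ about $c$, it maps arcs onto segments. It multiplies distances and the numbers $|P_kq|$ by at most $\cos^{-2}(2\delta)\le(1-4\delta^2)^{-1}$.

Consider the paths in $E$ that start in the projected seed and have constant $L_1$ for the samples in question. Their endpoints at the current date form a convex set. By induction over the operations, this set contains the projections of all arcs of $G$. This is clear for the seed. When a stage opens, each end of a new arc is within $L\Delta_\nu$ of an old arc, and we append a straight segment to the corresponding path. When sample $k$ is processed, each end of a new arc lies on an old arc and satisfies $|P_kq|\le L\eps_k$. In both cases convexity supplies the rest of the new arc.

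Since $|x|\ge1$ on $E$, the normalization $x\mapsto x/|x|$ increases neither speeds nor the numbers $|P_kx|$. This proves the claim.

\emph{Step 3: paths across a regrouping.} Let $\theta<\theta'$ be consecutive regrouping dates, so that $\theta'-\theta>\delta$. We claim that every point $q$ of a seed of date $\theta'$ is the end of a path $[\theta,\theta']\to\bS^3$ that starts in a seed of date $\theta$ and has constant $L_2$ for all samples of the stages dated in $[\theta,\theta')$.

Each end of the seed containing $q$ lies in some $Z_G$. By Step 2 and one appended geodesic, the two ends are reached by such paths $x_1$ and $x_2$ with constant $L_1$. They may belong to different groups. Write $q=x_0/|x_0|$ with $x_0$ on the chord between the two ends. This chord has length at most $\delta^2$.

Apply Lemma \ref{lem:blend} backward from $\theta'$, with $T=\kappa=\delta$. It gives a path $x$ on $[\theta'-\delta,\theta']$, of speed at most $L_1+\delta$, that ends at $x_0$ and starts on $x_1$ or $x_2$. Since $x\in[x_1,x_2]$, it satisfies the bounds $|P_kx|\le L_1\eps_k$ at the relevant dates. On this interval
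\[
|x_1-x_2|\le\delta^2+2L_1\delta\le4\delta,\qquad\text{so that}\qquad |x|^2\ge1-4\delta^2.
\]
Thus $x/|x|$ has constant $L_2$. Extend it back to $\theta$ along the path $x_1$ or $x_2$ on which it starts. This proves the claim.

\emph{Step 4: concatenation.} Take a point within $L(S-\tau_\nu)$ of a stored arc, and join it to that arc by a geodesic on $[\tau_\nu,S]$. Continue backward by Step 2, and then by Step 3 until the first date is reached. Extend the path by a constant before $\tau_1$. The pieces occupy intervals with disjoint interiors, so their constants do not multiply. The resulting path $q$ has constant $L_2$ for all samples. By \eqref{eq:within},
\[
|P_kq(s_k)|\le(1+2\delta)L_2\,\eps_k\qquad\text{for all }k.
\]
Finally,
\[
(1+2\delta)L_2\le\frac{(1+2\delta)(1+4\delta)}{(1-4\delta^2)^{3/2}}\le1+10\delta=1+\eta.
\]
The second inequality holds because the fraction is convex on $[0,1/10]$, equals $1$ at $0$, and is less than $2$ at $1/10$. Hence $q$ satisfies \eqref{eq:lift} with $\lambda=1+\eta$, and $\tilde F(t)\subseteq F_{1+\eta}(t)$.
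\end{proof}

\subsection{A stable estimator that is nearly optimal on every record}

We return to the original units, and run the filter of Theorem \ref{thm:set} alongside the estimator of Section \ref{sec:4}. If $\tilde F(t_i)$ is nonempty, let $\hat R_i^\eta$ be a point nearest to $\hat R_i$, in the distance $d$, of the nonempty compact set
\[
\mathcal N_i=\Big\{C\in\SO:\max_{R'\in\tilde F(t_i)}\|R'-C\|\le(1+\eta)\rad\tilde F(t_i)\Big\}.
\]
If $\tilde F(t_i)$ is empty, the error bounds have been violated, and we put $\hat R_i^\eta=\hat R_i$. This output is a function of the $O(\eta^{-10})$ stored numbers. The cost of evaluating it is not included in the operation count of Theorem \ref{thm:set}.

\begin{theorem}\label{thm:point}
Let $h,m,l,k_p>0$ and $\eta\in(0,1]$. Under the hypotheses of Theorem \ref{thm:main}(a), the error $R(t_i)(\hat R_i^\eta)\T$ may replace $Q_i$ on the left of \eqref{eq:ges}, with $2A$ in place of $A$. For every schedule, every admissible motion and every $i$,
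\begin{equation}\label{eq:record}
\|R(t_i)-\hat R_i^\eta\|\le(1+\eta)\rad F_{1+\eta}(t_i)\le2(1+\eta)^2\rho(t_i).
\end{equation}
\end{theorem}

\begin{proof}
For a noise-free motion, \eqref{eq:sandwich} and Lemma \ref{lem:mu}(a),(b) give
\[
\max_{R'\in\tilde F(t_i)}\|R'-R(t_i)\|\le\mu_{1+\eta}(t_i)\le(1+\eta)\rad F_1(t_i)\le(1+\eta)\rad\tilde F(t_i).
\]
So $R(t_i)\in\mathcal N_i$. The choice of a nearest point yields $d(R(t_i),\hat R_i^\eta)\le2d(R(t_i),\hat R_i)$, which proves the first assertion.

For an admissible motion, $R(t_i)\in\tilde F(t_i)\subseteq F_{1+\eta}(t_i)$. The definition of $\mathcal N_i$ gives the first inequality in \eqref{eq:record}. The second follows from Lemma \ref{lem:mu}(b),(c).
\end{proof}

\subsection{Constant gyro bias}

Suppose that the gyro has an unknown constant bias $b$ with $|b|\le B$, where $B$ is known. Let $\mathcal F_\lambda(t)$ be the set of pairs $(R(t),b)$ such that $|b|\le B$ and the motion is $\lambda$-admissible for the signal $\bar\Omega-b$.

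\begin{corollary}\label{cor:bias}
Assume that $\gamma(t)\ge\gamma_0$ for a known $\gamma_0>0$, and let $\eta\in(0,1]$. There is a recursive filter that stores $O\big(\eta^{-10}(1+B/(\eta\gamma_0))^3\big)$ real numbers and represents a set $\tilde{\mathcal F}(t)$ with
\[
\mathcal F_1(t)\subseteq\tilde{\mathcal F}(t)\subseteq\mathcal F_{1+\eta}(t)
\]
for every record and every $t\ge0$.
\end{corollary}

\begin{proof}
Put $\eta'=\eta/4$. Write the ball $|b|\le B$ as a union of $O((1+B/(\eta\gamma_0))^3)$ sets $\mathcal B_j$, each within distance $\eta'\gamma_0$ of a point $b_j$. For each $j$, run the filter of Theorem \ref{thm:set} with accuracy $\eta'$, signal $\bar\Omega-b_j$, and all error bounds multiplied by $1+\eta'$. Call its output $\tilde F_j$, and put $\tilde{\mathcal F}=\bigcup_j\tilde F_j\times\mathcal B_j$.

Replacing $b\in\mathcal B_j$ by $b_j$, or conversely, changes the gyro error by at most $\eta'\gamma$. This gives the first inclusion. It also gives the second, because $(1+\eta')^2+\eta'\le1+\eta$.
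\end{proof}

\section{Conclusion}\label{sec:7}

A multi-rate attitude estimator has been constructed that is globally exponentially stable without noise once two non-parallel directions have been observed. Under known Euclidean noise bounds, it is within a factor $20$ of the minimax error for every schedule, while remembering one past direction. A larger but fixed memory follows the whole set of consistent attitudes, up to a prescribed small relative change in the noise bounds. This gives an estimator with the same stability that is nearly optimal on each record relative to the enlarged bounds.

The results concern worst-case errors in exact arithmetic, and no numerical experiments are reported. For independent zero-mean noise, a filter that averages its measurements may do better. The construction of Section \ref{sec:6} is too large for onboard use in its present form, and we do not claim that the constant $20$ or the exponent $10$ is best possible. Anisotropic error bounds and the estimation of a drifting bias remain to be treated.

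\end{document}
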